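\documentclass{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}

\title[Networks That Mimic Trees They Do Not Display]{Phylogenetic Networks Can Mimic Trees That They Do Not Display under the Kimura 3-Parameter Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the Jukes-Cantor and Kimura 2-parameter models, a phylogenetic network that has the leaf-pattern distribution of a binary tree displays that tree and no other. We show that under the Kimura 3-parameter (K3P) model, with rates allowed to differ between edges, it need not display the tree at all. For every binary tree with at least five leaves, there is a network that does not display it and yet reproduces its continuous-time distribution exactly, provided the internal edges of the tree are short enough. One can also arrange that almost all sites, in any prescribed proportion below one, follow a single tree sharing no non-trivial split with the tree being imitated. The proof constructs a network that displays only caterpillars and realizes every K3P-symmetric distribution near a continuous-time star tree. Five leaves is optimal, since a mimicking network must display every quartet of the tree. For five leaves we also show that a condition on the edge parameters is necessary. Finally, using stochastic positive definite matrices, we give three level-3 quarnets with three different splits and a common distribution. These results answer negatively the question of Brits, Holtgrefe, van Iersel and Martin of whether quartet distinguishability extends to K3P.
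\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic network describes a history in which lineages merge as well as split. In the displayed tree model, each site of an alignment picks one parent at every reticulation and evolves along the resulting tree. Suppose that the distribution of leaf-patterns turns out to fit a binary tree $\cT$ exactly. One would like to conclude that there was no reticulation. Failing that, one would at least expect some of the sites to have evolved along $\cT$. This paper is about the second conclusion.

Under the Jukes-Cantor (JC) model, Brits, Holtgrefe, van Iersel and Martin \cite{BHIM} proved the first conclusion, apart from blobs with only two incident edges. They also proved that level-1 networks are identifiable at every parameter value, up to the orientation of triangles, under JC and the Kimura 2- and 3-parameter models (K2P and K3P). This strengthened generic results such as \cite{GIJ}, which have since been extended to further equivariant models \cite{CFGHS}. At arbitrary level, Englander et al.\ \cite{EFG} showed that JC and K2P distributions determine the displayed quartets. Under these two models, a network that fits $\cT$ therefore displays only $\cT$. Section~6 of \cite{BHIM} asks whether quartet distinguishability and the arbitrary-level trinet inequality extend to K3P, and whether the results extend to equivariant models.

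Two kinds of negative result are close to ours. First, we recall an announcement by A.~Kriebel of a level-2 trinet with the distribution of a three-leaf tree under the Kimura models. We have not been able to consult it and do not use it, but we claim no priority for that phenomenon. A trinet, however, always displays the tree that it imitates. Second, unrestricted \emph{mixtures} are known to mislead. Matsen and Steel \cite{MS} showed that a two-state mixture on one quartet can equal an unmixed distribution on another, and \v{S}tefankovi\v{c} and Vigoda \cite{SV} found equal K3P mixtures on different trees. The classes of a network are much more constrained, because they share edge parameters and arise from independent choices. In fact we show that no network can imitate a quartet that it does not display.

In Section~\ref{sec:quartets} we prove this last statement in a quantitative form (Proposition~\ref{prop:quartet}). We then show that it fails when two networks are compared: on the parameter space of \cite{BHIM}, level-3 quarnets with different splits can have the same K3P distribution (Proposition~\ref{prop:level3}).

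In Section~\ref{sec:cat} we construct a network $\cU_n$ on $n$ leaves that displays only caterpillars, and whose K3P model contains a full neighbourhood of every continuous-time star tree distribution (Theorem~\ref{thm:universal}). All edges of $\cU_n$ have positive substitution rates, and all mixing parameters are non-trivial.

In Section~\ref{sec:mimic} we deduce our main result. A binary tree shares a K3P distribution with a network that does not display it if and only if it has at least five leaves (Theorem~\ref{thm:main}). The shared distributions come from an open set of tree parameters, namely those with sufficiently short internal edges. Two adjacent short edges are enough, and then the number of reticulations is bounded by an absolute constant (Corollary~\ref{cor:local}). For five leaves we also find an open set of parameters on which the tree must be displayed (Proposition~\ref{prop:forced}). Section~\ref{sec:discussion} discusses the limits of the construction.

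\section{Preliminaries}

\subsection{Phylogenetic Networks}

A \emph{network} is a binary rooted phylogenetic network on $[n]=\{1,\dots,n\}$, as in \cite[Definition~2.1]{BHIM}. A \emph{switching} selects one incoming edge at every non-root vertex. Following the selected edges upwards gives each vertex an \emph{ancestral path} to the root. The ancestral paths of the leaves determine an unrooted binary tree on $[n]$, and the trees obtained in this way are \emph{displayed} by the network. A quartet is displayed if it is a restriction of a displayed tree. The selections at different vertices are independent, with probabilities given by the \emph{mixing parameters}.

A \emph{cherry} is a pair of leaves with a common neighbour. The \emph{caterpillar} $\cC_n$ is the tree with non-trivial splits $[p]\,|\,[n]\setminus[p]$ for $2\le p\le n-2$. A caterpillar is any relabelling of $\cC_n$.

We describe our examples using vertices of high degree, with a positive probability on each incoming edge. To obtain a binary network, we replace a vertex with $d$ parents and $d'$ children by a chain of $d-1$ reticulations followed by $d'-1$ tree vertices. Suitable mixing parameters in $(0,1)$ reproduce the given probabilities. We call the result a \emph{refinement}.

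\subsection{The K3P Model}

Let $G=\mathbb{Z}/2\mathbb{Z}\times\mathbb{Z}/2\mathbb{Z}$ and $G^*=G\setminus\{0\}$, and let $\chi_k$, $k\in G$, be the characters of $G$. The root state is uniform on $G$, and each edge $e$ adds an independent increment with law
\begin{equation}\label{eq:mu}
\mu_e(x)=\tfrac14\sum_{k\in G}\chi_k(x)\,a_e(k).
\end{equation}
The \emph{edge parameter} $a_e\colon G\to\mathbb{R}$ lists the eigenvalues of the transition matrix, and $a_e(0)=1$. We write $[x]_G$ for the function that equals $1$ at $0$ and $x$ on $G^*$. These are the JC parameters, and $[1]_G$ is the \emph{identity}.

We work in Fourier coordinates \cite{ES}. For $g\in G^n$ with $g_1+\dots+g_n=0$,
\begin{equation}\label{eq:fourier}
q_g=\mathbb{E}\prod_e a_e(g_e).
\end{equation}
Here the expectation is over switchings, and $g_e$ is the sum of the $g_i$ over the leaves $i$ whose ancestral path contains $e$. We say that $e$ \emph{carries} $g_e$. All other Fourier coordinates vanish, and $q_0=1$. The distributions therefore lie in an affine space $\mathcal{A}_n$ of dimension $4^{n-1}-1$. The \emph{star distribution} with pendant parameters $a_1,\dots,a_n$ is $q_g=\prod_i a_i(g_i)$.

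As in \cite{BHIM}, the parameter set $\Theta_0(\cN)$ requires stochastic transition matrices, $a_e(k)\in(0,1)$ for $k\in G^*$, and mixing parameters in $(0,1)$. Its image in $\mathcal{A}_n$ is the model $\cM_{\cN}$. We mostly use a smaller set. Put
\[
\Lambda=\{a:\ a(0)=1,\ \ a(k)>0\ \text{ and }\ a(k)a(l)<a(k+l)\ \text{ for all }k,l\in G^*\}.
\]
This open set consists of the continuous-time K3P edges with three positive rates. Indeed, the rates multiplied by time are $\frac14\log\big(a(k+l)/(a(k)a(l))\big)$ for $k\ne l$. Let $\Theta_c(\cN)\subset\Theta_0(\cN)$ be the subset on which all edge parameters lie in $\Lambda$. No relation between the rates on different edges is imposed in either set.

Let $\overline\Lambda$ be defined by the corresponding weak inequalities. It contains the identity. For each $k\in G$ it also contains the indicator function $\phi_k$ of the subgroup $\{0,k\}$, which we call a \emph{filter}. We will compute with filters and then remove them using the following lemma.

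\begin{lemma}\label{lem:perturb}
For $a\in\overline\Lambda$, define $a^{(t)}=[1-t]_G\cdot\big(t+(1-t)a\big)$. Then $a^{(0)}=a$, and $a^{(t)}\in\Lambda$ for $0<t<1$.
\end{lemma}
\begin{proof}
The values of $a$ lie in $[0,1]$. For $0<t<1$, the function $a'=t+(1-t)a$ is positive, and for $k,l\in G^*$,
\[
a'(k)a'(l)=t+(1-t)a(k)a(l)-t(1-t)(1-a(k))(1-a(l))\le a'(k+l).
\]
Hence $a^{(t)}(k)a^{(t)}(l)\le(1-t)^2a'(k+l)<a^{(t)}(k+l)$.
\end{proof}

\section{Displayed Quartets}\label{sec:quartets}

In this section we determine what a tree distribution reveals about the quartets of a network, and we show that the corresponding statement for two networks is false.

\subsection{A Quartet Inequality}

Fix $k\in G^*$. For a set $S$ of leaves of even size, let $q_S$ be the coordinate with $k$ on $S$ and $0$ elsewhere. The polynomial below is a Pfaffian relation, of the kind found for two-state sunlets in \cite{CGHMN}. The proof is a first-collision argument in the spirit of Karlin and McGregor \cite{KM}.

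\begin{proposition}\label{prop:quartet}
For every network $\cN$ with at least four leaves and all parameters in $\Theta_0(\cN)$,
\[
q_{1234}+q_{12}q_{34}-q_{13}q_{24}-q_{14}q_{23}\le 2\Pr(\text{the displayed tree restricts to }12|34).
\]
Consequently, if $\cT$ is a binary tree and $\cM_\cN\cap\cM_\cT\neq\emptyset$, then $\cN$ displays every quartet of $\cT$.
\end{proposition}
\begin{proof}
For vertices $v_1,\dots,v_r$, let $\langle v_1\cdots v_r\rangle\in[0,1]$ be the expected product of the $a_e(k)$ over the edges lying on an odd number of their ancestral paths. Two equal vertices in a bracket cancel. Put
\[
P(v_1,v_2,v_3,v_4)=\langle v_1v_2v_3v_4\rangle+\langle v_1v_2\rangle\langle v_3v_4\rangle-\langle v_1v_3\rangle\langle v_2v_4\rangle-\langle v_1v_4\rangle\langle v_2v_3\rangle .
\]
Then $P\le2$, and $P=0$ whenever one of $v_1,v_2$ equals one of $v_3,v_4$.

Order the vertices so that parents precede children. Suppose that $v_1,\dots,v_4$ are distinct, and let $v$ be the last of them. Then $v$ is not the root and is not an ancestor of the other three. Each term of $P$ contains $v$ in exactly one bracket. Conditioning on the selection at $v$ therefore gives
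\[
P(\dots,v,\dots)=\sum_{e=(p,v)}\Pr(e\text{ is selected})\,a_e(k)\,P(\dots,p,\dots).
\]
Place tokens on the leaves $1,2,3,4$, and repeatedly move the last token to its selected parent until two tokens meet. By the recursion, $P(1,2,3,4)$ is the expectation of a number in $[0,1]$ times the final value of $P$. It is thus at most twice the probability that the meeting pair is $\{1,2\}$ or $\{3,4\}$.

Suppose that tokens $1$ and $2$ meet at $p$. When a vertex is vacated, it comes after all occupied vertices, so it lies on the ancestral path of only one of the four leaves. In particular, the two tokens reached $p$ from two different children. As $p$ has no third child, the ancestral paths of $3$ and $4$ avoid $p$ as well. The path from $1$ to $2$ is therefore disjoint from the path from $3$ to $4$. The case of tokens $3$ and $4$ is symmetric, and the inequality follows.

Now let $\cT$ restrict to $12|34$. Let $\alpha$ be the product of the four pendant parameters of this restriction at $k$, and let $\beta$ be its internal parameter at $k$. The left-hand side equals $2\alpha(1-\beta^2)>0$.
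\end{proof}

\begin{remark}\label{rem:k2p}
Under K2P, more is true \cite{EFG}. Suppose that $a_e(k)=a_e(l)$ on all edges, for fixed distinct $k,l\in G^*$. The linear form $q_{kkkk}-q_{kkll}$ vanishes on the quartet $12|34$ and is positive on the other two. A network with the distribution of a binary tree $\cT$ thus displays only quartets of $\cT$, and hence only $\cT$.
\end{remark}

\subsection{Level-3 Quarnets}

By \cite[Lemma~4.6]{BHIM}, level-1 quarnets with different splits have disjoint K3P models. This cannot be extended to level 3.

\begin{proposition}\label{prop:level3}
There are level-3 quarnets $\cN_1,\cN_2,\cN_3$, with cut edges inducing $12|34$, $13|24$ and $14|23$ respectively, such that $\cM_{\cN_1}\cap\cM_{\cN_2}\cap\cM_{\cN_3}\ne\emptyset$.
\end{proposition}
\begin{proof}
Take a path $1,p_1,p_2,p_3,p_4,2$, rooted on its first edge. Add a vertex with parents $p_1,\dots,p_4$, each of probability $\frac14$, and children $3$ and $4$. A refinement $\cN_1$ has three reticulations and the split $12|34$. It suffices to show that $\cM_{\cN_1}$ contains a star distribution with four equal pendant parameters, since $\cN_2$ and $\cN_3$ can then be obtained by relabelling.

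Write $G^*=\{k_1,k_2,k_3\}$ and let $L$ be large. Define $r^s\in\mathbb{R}^3$ by the table below. Let $x_s(k_i)$ be $L$ times the sum of the two coordinates of $r^s$ other than the $i$th, and let $x_s(0)=0$.
\[
\begin{array}{c|cccc}
s&1&2&3&4\\\hline
r^s&(-8,-5,1)&(-2,1,-4)&(1,-1,-1)&(1,1,1)\\
x_s/L&(-4,-7,-13)&(-3,-6,-1)&(-2,0,0)&(2,2,2)
\end{array}
\]
Put $a=[e^{-14L}]_G$. Give the edge $p_sp_{s+1}$ the parameter $e^{x_s-x_{s+1}}$. Give the pendant edges of $1,2,3,4$ the parameters $ae^{-x_1}$, $ae^{x_4}$, $a$, $a$. On $G^*$, all of these tend to $0$ as $L\to\infty$. Give the three edges created by the refinement the parameter $[1/4]_G$. Let $w_s$ be the product of the parameters on the path from $p_s$, through its outgoing reticulation edge, to the parent of $3$ and $4$. The $w_s$ can still be chosen freely. By \eqref{eq:fourier},
\[
q_g=\prod_{i=1}^4a(g_i)\cdot\frac14\sum_{s=1}^4w_s(g_1+g_2)\,e^{x_s(g_2)-x_s(g_1)}.
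\]
We need the second factor to equal $1$. This is automatic when $g_1+g_2=0$. When $g_1+g_2=k_3$, it amounts to four linear equations, one for each choice of signs:
\[
\sum_{s=1}^4w_s(k_3)\,e^{L(\pm r^s_1\pm r^s_2)}=4.
\]
The pairs $(r^s_1,r^s_2)$ have all four sign patterns. After column $s$ is divided by $e^{L(|r_1^s|+|r_2^s|)}$, the coefficient matrix therefore tends to a permutation matrix. For large $L$ there is a solution, and
\[
w_s(k_3)=(4+o(1))\,e^{-L(|r_1^s|+|r_2^s|)}.
\]
The other two pairs of coordinates also have all four sign patterns, so the same argument applies to $k_1$ and $k_2$. For large $L$, every edge parameter now takes values in $(0,\frac13)$ on $G^*$. By \eqref{eq:mu}, all transition probabilities are positive, so the parameters lie in $\Theta_0(\cN_1)$.
\end{proof}

Each $\cN_i$ displays just one quartet, so the displayed quartets and the tree-of-blobs are not fully identifiable under K3P at level 3. This example uses parameters outside $\Theta_c$. The constructions that follow stay within $\Theta_c$.

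\section{A Network of Caterpillars}\label{sec:cat}

Our network consists of a long spine, to which each of the leaves $1,\dots,m$, where $m=n-1$, can attach at many positions. Its Fourier coordinates will be the coefficients of a product of matrices, with one factor for each position. In Section~\ref{sec:words} we show that small changes to the factors can move every coefficient independently. In Section~\ref{sec:gadget} we realize those factors in a network.

\subsection{Products of Transfer Matrices}\label{sec:words}

Let $\mathcal{R}$ be the commutative real algebra generated by $h_{i,k}$, for $i\in[m]$ and $k\in G^*$, subject to $h_{i,k}h_{i,l}=0$ for all $i,k,l$. For $g\in G^m$, write
\[
\supp g=\{i:g_i\ne0\},\qquad \sigma(g)=\sum_ig_i,\qquad h^g=\prod_{i\in\supp g}h_{i,g_i}.
\]
The $h^g$ form a basis of $\mathcal{R}$. We use matrices over $\mathcal{R}$ with rows and columns indexed by $G$, and we denote the matrix units by $E_{c,c'}$.

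A \emph{table} is a function $A\colon G^*\times G\to\mathbb{R}$. For a word $\omega=(\omega_1,\dots,\omega_M)$ in the alphabet $[m]$ and tables $\mathbf A=(A_1,\dots,A_M)$, define
\[
\Phi_\omega(\mathbf A)=\prod_{j=1}^M\Big(I+\sum_{k\in G^*,\,c\in G}A_j(k,c)\,h_{\omega_j,k}\,E_{c,c+k}\Big),
\]
with $j$ increasing from left to right. Let $F_g(\mathbf A)$ be the coefficient of $h^g$ in the $(0,\sigma(g))$ entry. Expanding the product gives
\begin{equation}\label{eq:F}
F_g(\mathbf A)=\sum_{J}\ \prod_{i\in\supp g}A_{J_i}\Big(g_i,\sum_{i':\,J_{i'}<J_i}g_{i'}\Big),
\end{equation}
where $J$ assigns to each $i\in\supp g$ a position $J_i$ with $\omega_{J_i}=i$.

A \emph{weighted word} has a positive weight $w_j$ at each position, and we identify $w_j$ with the constant table of that value. The matrices $H_i=\sum_{k,c}h_{i,k}E_{c,c+k}$ commute and satisfy $H_i^2=0$. If $W_i$ is the total weight of the letter $i$, then
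\begin{equation}\label{eq:flat}
\Phi_\omega(\mathbf w)=\prod_i(I+W_iH_i)\qquad\text{and}\qquad F_g(\mathbf w)=\prod_{i\in\supp g}W_i.
\end{equation}

The next lemma changes the coefficient of one monomial and leaves all others fixed. It generates new directions by commutators, as is standard in control theory \cite{AS}. Our tables must remain close to positive constants, so inverse factors are not available. Finite differences take their place.

\begin{lemma}\label{lem:block}
Let $g\in G^m\setminus\{0\}$ and $s=|\supp g|$. There is a weighted word $(\omega,\mathbf w)$ in the alphabet $\supp g$, of length at most $\frac76 3^s$, with the following property. For every $\kappa>0$ there are tables $\mathbf A(\eta)$, affine in $\eta\in\mathbb{R}$, such that all entries of $A_j(0)$ are within $\kappa$ of $w_j$ and
\[
\Phi_\omega(\mathbf A(\eta))=\Phi_\omega(\mathbf w)+\eta\,h^gD .
\]
Here $D=E_{0,\sigma(g)}$ if $\sigma(g)\ne0$, and $D=E_{0,0}-E_{l,l}$ for some $l\in G^*$ if $\sigma(g)=0$.
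\end{lemma}
\begin{proof}
We use induction on $s$. If $\supp g=\{i\}$, take the word $(i)$ with weight $1$, and add $\eta$ to the entry $(g_i,0)$ of its table.

Suppose that the statement holds for $g$. Write $B(\eta)=Z+\eta h^gD$ for the corresponding product, and $\sigma=\sigma(g)$. Let $g'$ be obtained from $g$ by putting $k\in G^*$ in a coordinate $i\notin\supp g$. Set $r=s+1$ and $E=E_{\sigma,\sigma+k}$, and choose $0<\tau<2^{-r}\kappa$. For $0\le j\le r$, put
\[
L_j=I+H_i+\tau(-1)^j\binom rj h_{i,k}E .
\]
This is a single factor with letter $i$, and its table is within $\kappa$ of the weight $1$. Put
\[
B_0=B(\eta),\qquad B_1=B(-2\eta),\qquad B_2=B(\eta),\qquad B_j=Z\quad(3\le j\le r).
\]
We realize $B_0,B_1,B_2$ by the word for $g$. We realize each remaining $B_j$ by $s$ constant factors, using \eqref{eq:flat}. The new word is that of the product
\[
\Pi=B_0L_0B_1L_1\cdots B_rL_r .
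\]
Neither this word nor its weights depend on $\kappa$.

Any product containing two of the matrices $L_j-I$ is zero. Hence
\[
\Pi=B_0\cdots B_r+\sum_{j=0}^r(B_0\cdots B_j)(L_j-I)(B_{j+1}\cdots B_r).
\]
Since $Z$ involves only letters of $\supp g$, we have $h^gZ=h^gI$. Also $(h^g)^2=0$. It follows that
\[
B_0\cdots B_j=Z^{j+1}+\nu_j\eta h^gD,\qquad B_{j+1}\cdots B_r=Z^{r-j}-\nu_j\eta h^gD,
\]
where $\nu_0=1$, $\nu_1=-1$ and $\nu_j=0$ for $j\geq2$. As $H_i$ commutes with $Z$, we obtain
\[
\Pi=Z^{r+1}\big(I+(r+1)H_i\big)+\tau h_{i,k}\sum_{j=0}^r(-1)^j\binom rjZ^{j+1}EZ^{r-j}+\eta h^g[D,L_0-L_1].
\]

The first term is the product with constant tables for the new weighted word. For the second term, note that $Z^p=\prod_{i'\in\supp g}(I+pW_{i'}H_{i'})$. Every coefficient of $Z^{j+1}EZ^{r-j}$ is therefore a polynomial in $j$ of degree at most $s<r$. Its $r$th finite difference is zero, so the second term vanishes. The third term equals $\eta\tau(r+1)h^{g'}[D,E]$, and
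\[
[D,E]=\begin{cases}
E_{0,\sigma+k}&\text{if }\sigma\notin\{0,k\},\\
E_{0,0}-E_{k,k}&\text{if }\sigma=k,\\
E_{0,k}&\text{if }\sigma=0\text{ and }l\ne k,\\
2E_{0,k}&\text{if }\sigma=0\text{ and }l=k.
\end{cases}
\]
Rescaling $\eta$ gives the required form.

Finally, the lengths satisfy $\ell_1=1$ and $\ell_{s+1}=3\ell_s+s(s-1)+(s+2)$. Thus $\ell_s=\frac763^s-\frac12(s^2+s+3)$.
\end{proof}

From now on, let $\omega$ be the word $(1,2,\dots,m)$ followed, in any fixed order, by the words of Lemma~\ref{lem:block} for all $g\ne0$. Every letter occurs at least twice, and the length is
\[
M\le m+\tfrac76(10^m-1)<2\cdot10^m .
\]
The first $m$ positions may have arbitrary positive weights. The other positions keep their weights from the lemma.

\begin{corollary}\label{cor:rank}
For every $\kappa>0$ there are tables $\mathbf A(\eta)$ for $\omega$, affine in $\eta=(\eta_g)_{g\ne0}$, with the following properties.
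\begin{enumerate}
\item All entries of $A_j(0)$ are within $\kappa$ of $w_j$.
\item $F_g(\mathbf A(0))=\prod_{i\in\supp g}W_i$ for all $g$.
\item The map $\eta\mapsto(F_g(\mathbf A(\eta)))_{g\ne0}$ has invertible derivative at $0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use constant tables at the first $m$ positions, and the variable $\eta_g$ in the word for $g$. Then (1) and (2) hold. The derivative of $\Phi_\omega(\mathbf A(\eta))$ with respect to $\eta_g$ at $0$ is $h^gZ'DZ''$, where $Z'$ and $Z''$ have constant term $I$. This equals $h^gD$ plus monomials of strictly larger support, and the $(0,\sigma(g))$ entry of $D$ is $1$. When the $g$ are ordered by the size of their support, the Jacobian is therefore unitriangular.
\end{proof}

\subsection{Realizing the Transfer Matrices}\label{sec:gadget}

For each position $j\in[M]$, take a \emph{gadget} with a top vertex $t_j$, a spine vertex $s_j$, a side vertex $z_j$, and nine vertices $v_j^{k,c}$ for $k,c\in G^*$. Its edges are listed in Table~\ref{tab:gadget}. The numbers $\delta_j,\rho\in(0,\frac19)$ will be fixed below. The parameter $b_j\in\Lambda$ and the nine numbers $u_j(k,c)\in(0,1)$ will vary.

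\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Edge&Probability of selection&Edge parameter\\\hline
$t_j\to s_j$&$1-9\delta_j$&identity\\
$s_j\to z_j$&$1-9\rho$&$b_j$\\
$t_j\to v_j^{k,c}$&$1$&$\phi_{k+c}$\\
$v_j^{k,c}\to s_j$&$\delta_j$&$\phi_c$\\
$v_j^{k,c}\to z_j$&$\rho$&$[u_j(k,c)]_G\cdot\phi_k$
\end{tabular}
\medskip
\caption{The gadget at position $j$. All edge parameters lie in $\overline\Lambda$.}\label{tab:gadget}
\end{table}

Join the gadgets by edges $s_{j+1}\to t_j$, and add a root with children $t_M$ and the leaf $n$. For each $i\in[m]$, add a vertex $y_i$ whose child is the leaf $i$ and whose parents are the $z_j$ with $\omega_j=i$. It selects $z_j$ with probability $\pi_j=w_j/W_i$. Let $\cU_n$ be a refinement of this graph. It depends only on $n$, and it has $18M+(M-m)<4\cdot10^n$ reticulations. For now, all edges have the identity parameter, except those in Table~\ref{tab:gadget} and the pendant edge of $n$.

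Given a switching, let $J_i$ be the position selected by $y_i$. The $J_i$ are distinct, and the edge above $t_j$ lies on the ancestral paths of exactly the leaves $i$ with $J_i\le j$. This proves the following lemma.

\begin{lemma}\label{lem:display}
The tree displayed by a switching of $\cU_n$ is the caterpillar that lists $1,\dots,m$ in increasing order of $J_i$, followed by $n$.\qed
\end{lemma}

The purpose of the filters is that $v_j^{k,c}$ contributes an extra term only when $k$ arrives from the side and $c$ arrives along the spine. Each gadget also weakens the signal along the spine. We cancel this loss by a rescaling that telescopes over the gadgets.

\begin{lemma}\label{lem:realize}
Let $a_1,\dots,a_n\in\Lambda$. One can fix $\rho,\delta_1,\dots,\delta_M$ and $\kappa'>0$ so that the following holds. For all tables $X_1,\dots,X_M$ with $|X_j(k,c)-a_{\omega_j}(k)|<\kappa'$, there are edge parameters in $\overline\Lambda$, depending affinely on the tables, for which $\cU_n$ has the coordinates
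\[
q_{(g,\sigma(g))}=a_n(\sigma(g))\,F_g(\pi_1X_1,\dots,\pi_MX_M)\qquad(g\in G^m).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one gadget.} Suppose that the edge below $z_j$ carries $k$ and that the edge $s_j\to t_{j-1}$ carries $c$, where $c=0$ if $j=1$. Let $K_j(k,c)$ be the expected product of the factors in \eqref{eq:fourier} over the edges of gadget $j$. Put $d_j=[1-9\delta_j]_G$ and $u_j(k,0)=0$. We claim that
\begin{equation}\label{eq:K}
K_j(0,c)=d_j(c),\qquad K_j(k,c)=(1-9\rho)\,b_j(k)\,d_j(k+c)+\rho\,\delta_j\,u_j(k,c)\quad(k\ne0).
\end{equation}

For $k',c'\in G^*$, the product $\phi_{c'}\phi_{k'+c'}$ vanishes on $G^*$. A non-zero element travelling alone from $s_j$ to $t_j$ therefore contributes only along the direct edge. This gives the first formula. It also gives the first term of the second formula, which is the case in which $z_j$ selects $s_j$.

Now let $k\neq0$, and let $z_j$ select $v=v_j^{k',c'}$. The edge $v\to z_j$ contributes zero unless $k'=k$, so assume that $k'=k$. If $s_j$ does not select $v$, or if $c=0$, then the edge above $v$ contributes $\phi_{k+c'}(k)=0$. Otherwise the edge $v\to s_j$ forces $c'=c$, and the product is $u_j(k,c)$. This pair of selections has probability $\rho\delta_j$, which proves \eqref{eq:K}.

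\textbf{Step 2: the constants.} As $\Lambda$ is open, we can choose $\gamma_M>1$ close to $1$, and $\rho$ close to $0$, such that
\[
[\gamma_M]_G\cdot a_n\in\Lambda\qquad\text{and}\qquad\big[\tfrac1{(1-9\rho)x}\big]_G\cdot a_i\in\Lambda\quad\text{for all }i\le m\text{ and }1\le x\le\gamma_M .
\]
For $j=M,\dots,1$ in turn, choose $\gamma_{j-1}\in(1,\gamma_j)$ such that
\begin{equation}\label{eq:gamma}
2(\gamma_{j-1}-1)<\rho\,\delta_j,\qquad\text{where }\delta_j:=\tfrac19(1-\gamma_{j-1}/\gamma_j).
\end{equation}
This is possible because, as $\gamma_{j-1}\to1$, the left-hand side tends to $0$ and the right-hand side has a positive limit. Define
\[
X_j(k,c)=\frac{[\gamma_j]_G(k+c)}{[\gamma_{j-1}]_G(c)}\,K_j(k,c)\qquad(k,c\in G).
\]
Since $[\gamma_j]_G\cdot d_j=[\gamma_{j-1}]_G$, we have $X_j(0,c)=1$ for all $c$.

\textbf{Step 3: the tables.} Write $x=\gamma_{j-1}$. For $k\ne0$, equation \eqref{eq:K} gives
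\begin{align*}
X_j(k,0)&=(1-9\rho)\,b_j(k)\,x,\\
X_j(k,k)&=\big((1-9\rho)\,b_j(k)+\rho\,\delta_j\,u_j(k,k)\big)/x,\\
X_j(k,c)&=(1-9\rho)\,b_j(k)+\rho\,\delta_j\,\gamma_j\,u_j(k,c)/x\qquad(c\notin\{0,k\}).
\end{align*}
This is an invertible linear map from the twelve numbers $b_j(k),u_j(k,c)$ to the twelve entries of a table. With $a=a_{\omega_j}$, the table $X_j(k,c)=a(k)$ corresponds to
\[
b_j(k)=\frac{a(k)}{(1-9\rho)x},\qquad u_j(k,k)=\frac{a(k)(x-x^{-1})}{\rho\,\delta_j},\qquad u_j(k,c)=\frac{a(k)(x-1)}{\rho\,\delta_j\,\gamma_j}\quad(c\notin\{0,k\}).
\]
Here $b_j\in\Lambda$ by Step 2. The values of $u_j$ lie in $(0,1)$ by \eqref{eq:gamma}, since $0<x-x^{-1}<2(x-1)$. These conditions are open, so they also hold for all nearby tables. This determines $\kappa'$.

\textbf{Step 4: the whole network.} Give the pendant edge of $n$ the parameter $[\gamma_M]_G\cdot a_n$. Fix $g\in G^m$ and condition on $J_1,\dots,J_m$. The edge below $z_j$ carries $k_j=g_i$ if $j=J_i$ for some $i$, and $k_j=0$ otherwise. The edge above $t_j$ carries $c_j=k_1+\dots+k_j$, where $c_0=0$ and $c_M=\sigma(g)$. These values do not depend on the selections inside the gadgets, and those selections are independent. The conditional expectation in \eqref{eq:fourier} is therefore
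\[
a_n(c_M)\,[\gamma_M]_G(c_M)\prod_{j=1}^MK_j(k_j,c_{j-1})=a_n(\sigma(g))\prod_{j=1}^MX_j(k_j,c_{j-1}).
\]
The factors with $k_j=0$ equal $1$. Averaging over the independent positions $J_i$ and comparing with \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Neighbourhoods of Star Trees}

We now combine the two constructions and move all edge parameters into $\Lambda$.

\begin{theorem}\label{thm:universal}
For every $n\ge4$, the network $\cU_n$ has fewer than $4\cdot10^n$ reticulations and the following properties under K3P.
\begin{enumerate}
\item Every tree displayed by $\cU_n$ is a caterpillar in which the leaf $n$ belongs to a cherry.
\item Let $\varepsilon>0$, and let $q^*$ be a star distribution with pendant parameters in $\Lambda$. Every point in some neighbourhood of $q^*$ in $\mathcal{A}_n$ is induced by parameters in $\Theta_c(\cU_n)$ under which the displayed tree is $\cC_n$ with probability at least $1-\varepsilon$.
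\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:display}. For (2), let $a_1,\dots,a_n$ be the pendant parameters of $q^*$. Choose the weights of the first $m$ positions so large that $\pi_i\ge1-\varepsilon/m$ for $i\le m$. With probability at least $1-\varepsilon$ we then have $J_i=i$ for all $i$, in which case the displayed tree is $\cC_n$.

Fix the remaining mixing parameters and $\kappa'$ by Lemma~\ref{lem:realize}. Apply Corollary~\ref{cor:rank} with $\kappa<\kappa'\min_jw_j$, and set
\[
X_j(\eta)(k,c)=\frac{a_{\omega_j}(k)}{w_j}\,A_j(\eta)(k,c).
\]
For $\eta$ near $0$, these tables satisfy the hypothesis of Lemma~\ref{lem:realize}. They are therefore realized by edge parameters in $\overline\Lambda$ that are affine in $\eta$.

Replace every edge parameter $a$ of $\cU_n$ by $a^{(t)}$, and call the resulting point $\Psi(t,\eta)\in\mathcal{A}_n$. The map $\Psi$ is polynomial. By Lemma~\ref{lem:realize} and \eqref{eq:F},
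\[
\Psi(0,\eta)_{(g,\sigma(g))}=a_n(\sigma(g))\,F_g(\mathbf A(\eta))\prod_{i\in\supp g}\frac{a_i(g_i)}{W_i}.
\]
Corollary~\ref{cor:rank} shows that $\Psi(0,0)=q^*$ and that $\partial_\eta\Psi(0,0)$ is invertible. By the implicit function theorem, the equation $\Psi(t,\eta)=q$ has a solution $\eta$ near $0$ for every $(t,q)$ near $(0,q^*)$. Fix a small $t>0$. By Lemma~\ref{lem:perturb}, all edge parameters then lie in $\Lambda$. The mixing parameters lie in $(0,1)$ and have not changed.
\end{proof}

\begin{remark}
Exponential size is unavoidable in Theorem~\ref{thm:universal}. After the root is suppressed, a network with $r$ reticulations has $2n-3+3r$ edges, and so $6n-9+10r$ numerical parameters. Its model can have interior in $\mathcal{A}_n$ only if $r\ge(4^{n-1}-6n+8)/10$.
\end{remark}

\section{Mimicking Trees That Are Not Displayed}\label{sec:mimic}

\subsection{Trees with Short Internal Edges}

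We say that an edge is \emph{sufficiently short} if its parameter is sufficiently close to the identity.

\begin{theorem}\label{thm:main}
Let $\cT$ be an unrooted binary tree with $n\ge3$ leaves. Under K3P, there is a network $\cN$ that does not display $\cT$ and satisfies $\cM_\cN\cap\cM_\cT\neq\emptyset$ if and only if $n\ge5$.

For $n\ge5$, one can choose $\cN$, together with a caterpillar $\cC$ sharing no non-trivial split with $\cT$, so that the following holds. Fix $\varepsilon>0$ and any pendant parameters for $\cT$ in $\Lambda$. Whenever the internal edges of $\cT$ are sufficiently short, its distribution is induced by parameters in $\Theta_c(\cN)$ under which the displayed tree is $\cC$ with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}
For $n=3$ there is only one tree, and the case $n=4$ is Proposition~\ref{prop:quartet}.

Let $n\ge5$. If $\cT$ is a caterpillar, it has a leaf that is in no cherry, and we label that leaf $n$. Otherwise we label any leaf $n$. In both cases, $\cU_n$ does not display $\cT$ by Theorem~\ref{thm:universal}(1). Some cherry of $\cT$ avoids $n$, and we label its leaves $1$ and $n-1$. Every non-trivial split of $\cC_n$ separates these two leaves, whereas no non-trivial split of $\cT$ does.

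As the internal parameters of $\cT$ tend to the identity, its distribution tends to the star distribution with the given pendant parameters. The result follows from Theorem~\ref{thm:universal}(2), with $\cN=\cU_n$ and $\cC=\cC_n$.
\end{proof}

\begin{remark}
All of the displayed trees can be far from $\cT$. Let $n=2^d+1$, and let $\cT$ be the complete binary tree of depth $d$ with the leaf $n$ attached to its root. In a tree displayed by $\cU_n$, the sides of the non-trivial splits that avoid $n$ form a chain. Every displayed tree therefore contains at most $d-1$ of the $2^d-2$ non-trivial splits of $\cT$.
\end{remark}

If we only require that $\cT$ is not displayed, then two short edges and boundedly many reticulations suffice.

\begin{corollary}\label{cor:local}
Let $e$ and $e'$ be adjacent internal edges of a binary tree $\cT$. There is a network $\cN$ with fewer than $4\cdot10^5$ reticulations that does not display $\cT$ and has the following property. Fix any parameters in $\Lambda$ on the other edges of $\cT$. Whenever $e$ and $e'$ are sufficiently short, the K3P distribution of $\cT$ is induced by parameters in $\Theta_c(\cN)$.
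\end{corollary}
\begin{proof}
Five other edges $f_1,\dots,f_5$ meet $e$ or $e'$. Let $f_5$ be the one at their common vertex. These seven edges form a five-leaf tree. Replace it by $\cU_5$, identifying the leaf $i$ with the far end of $f_i$, and direct the remaining edges away from $\cU_5$. Call the result $\cN$.

Choose one leaf beyond each $f_i$ and restrict to these five leaves. The fifth is in a cherry in the restriction of every tree displayed by $\cN$, but not in the restriction of $\cT$. Hence $\cN$ does not display $\cT$.

By \eqref{eq:fourier}, each coordinate of $\cT$ is a coordinate of the five-leaf tree times a monomial in the remaining edge parameters. The same coordinate of $\cN$ is the corresponding coordinate of $\cU_5$ times the same monomial. Now apply Theorem~\ref{thm:universal}(2).
\end{proof}

\subsection{Distributions That Force the Tree}

Theorem~\ref{thm:main} cannot be extended to all edge parameters of all trees.

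\begin{proposition}\label{prop:forced}
Let $\cT$ be the five-leaf tree with cherries $\{1,2\}$ and $\{4,5\}$. On a non-empty open subset of $\Theta_c(\cT)$, every network whose K3P model contains the distribution of $\cT$ displays $\cT$.
\end{proposition}
\begin{proof}
Let $Y_1,\dots,Y_5\in G$ be the leaf states, and fix distinct $x,x'\in G^*$. Let $\mathcal{E}$ be the event that $Y_1=Y_2=Y_3+x$ and $Y_4=Y_5=Y_3+x'$. We claim that every binary tree $\cT'\ne\cT$ satisfies
\begin{equation}\label{eq:linear}
\Pr(\mathcal{E})\le4\Pr(Y_1\ne Y_2)+4\Pr(Y_4\ne Y_5)+\Pr(Y_1=Y_4\ne Y_3).
\end{equation}

All eigenvalues lie in $[0,1]$. By \eqref{eq:mu}, an edge on the path from $i$ to $j$ therefore has a non-zero increment with probability at most $\Pr(Y_i\ne Y_j)$. Paths in $\cT'$ have at most four edges. The first two terms on the right thus bound the probability of a non-zero increment somewhere on the path from $1$ to $2$ or the path from $4$ to $5$.

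It remains to bound the probability that $\mathcal{E}$ occurs with all those increments zero. This is impossible if the two paths meet, since then $Y_1=Y_4$. Suppose that they are disjoint. As $\cT'\ne\cT$, the leaf $3$ is attached to one of them, and they are joined by a single edge $f$. The event $\mathcal{E}$ now determines the increments on $f$ and on the pendant edge of $3$, and the latter is non-zero. By \eqref{eq:mu}, $\mu_f$ is largest at $0$. Changing the increment on $f$ to $0$ therefore gives an outcome that is at least as likely and has $Y_1=Y_4\ne Y_3$. This proves \eqref{eq:linear}.

The inequality is linear in the distribution, so it holds for every network that does not display $\cT$. On $\cT$, give the pendant edges the identity parameter. Let the increments on the internal edges next to $\{1,2\}$ and $\{4,5\}$ be uniform on $\{0,x\}$ and $\{0,x'\}$ respectively. These two edge parameters are filters. The left-hand side of \eqref{eq:linear} is then $\frac14$, and the right-hand side is $0$. By Lemma~\ref{lem:perturb} and continuity, \eqref{eq:linear} fails on a non-empty open subset of $\Theta_c(\cT)$.
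\end{proof}

\section{Discussion}\label{sec:discussion}

An exact fit to a binary tree $\cT$ means something different under each of the three models. Under JC, the network is $\cT$ up to 2-blobs \cite{BHIM}. Under K2P, every site follows the topology $\cT$ \cite{EFG}. Under K3P, every quartet of $\cT$ is followed by a positive fraction of the sites, but from five leaves onwards there may be no site that follows $\cT$ itself. The imitated distribution can even be a JC distribution, since $[x]_G\in\Lambda$ for $0<x<1$. The JC assumption on the network in \cite{BHIM} therefore cannot be confirmed from the leaf-pattern distribution alone.

K3P is a submodel of the strand symmetric and general Markov models, and of the general time-reversible model with a separate rate matrix on each edge. Our examples are therefore examples for these models as well. In particular, tree-network distinguishability does not extend to all equivariant models. We have proved the positive statements, Propositions~\ref{prop:quartet} and~\ref{prop:forced}, only for K3P and its submodels.

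The construction shows what cannot be proved without further assumptions, and we do not suggest that it is biologically typical. The network $\cU_n$ is large and is not tree-child. It contains nearly saturated edges with very different rate matrices. The internal edges of the dominant caterpillar are themselves short for most sites, and we have not estimated the size of the neighbourhood in Theorem~\ref{thm:universal}.

Three questions remain. What is the smallest level at which a network can mimic a tree that it does not display? Can this happen when all edges share one K3P rate matrix? Finally, are the displayed quartets of level-2 networks fully identifiable under K3P? On $\Theta_0$, level 2 is the only level left between \cite{BHIM} and Proposition~\ref{prop:level3}.

\end{document}
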